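# Equality of Impact for Any Number of Groups: Constant Fairness and Welfare Regret at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated division of a budget $q$ among $K$ groups whose rewards and impacts are unknown concave functions, subject to equality of impact. For two groups with Lipschitz impacts and exact feedback, Metevier et al. [2025] proved that cumulative fairness regret can be kept bounded. We strengthen this theorem in three steps. First, fairness regret and welfare regret can both be kept bounded, for every $K$ and with no Lipschitz assumption. Second, for $L$-Lipschitz instances, one deterministic algorithm has fairness regret $O(Lq\sqrt{\ln K})$ and welfare regret at most $(1+o(1))Lq\ln K/\ln\ln K$ at every horizon. Third, no algorithm improves this welfare bound, even in its leading constant.

## 1 Introduction

An agency that divides water or aid among communities often learns what an allocation achieves only by making it. While it learns, it may both lose welfare and treat the communities unequally. Metevier et al. [2025] formalized the second concern as *Equality of Impact* (EoI), which extends the allocative equality of opportunity of Elzayn et al. [2019]. Their main result (Theorem 3 there) bounds the cumulative violation of EoI by $2Lq$ for two groups with $L$-Lipschitz impacts. They leave open both the extension to more groups and any guarantee on welfare.

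Their analysis narrows down an interval of fair allocations. With three groups the fair set need not even be convex, so a different approach is required.

**Contributions** First, we prove that both regrets can be $O(1)$ in the horizon for any number of groups, assuming only diminishing returns (Theorem 1). Second, for Lipschitz instances we obtain bounds that are sublogarithmic in the number of groups (Theorem 2). Finally, we prove a matching lower bound on welfare regret (Theorem 3). The minimax value of the sum of the two regrets is therefore
$$(1+o(1))\,Lq\,\frac{\ln K}{\ln\ln K}.$$

## 2 Problem formulation

There are $K\ge2$ groups. We rescale the budget to $q=1$, except in the statements of Section 5. In round $t$ the agent chooses $a^t\in\mathcal A=\{a\in\mathbb R_{\ge0}^K:\sum_i a_i\le1\}$. It then observes the reward $r_i(a_i^t)$ and impact $h_i(a_i^t)$ of every group exactly.

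**Definition 1 (Marginal returns class).** $\mathcal M$ is the set of continuous, concave, non-decreasing functions $f$ on $[0,1]$ with $f(0)=0$.

**Assumption 1.** All $r_i$ and $h_i$ belong to $\mathcal M$.

This is Assumption 1 of Metevier et al., after subtracting the known values $r_i(0)$. We extend each $f\in\mathcal M$ by $f(x)=f(1)$ for $x>1$. To *sample* group $i$ at $x$ means to allocate $\min(x,1)$ to it, and $0$ always counts as sampled. We write $\sigma_f(x,x')$ for the slope of the chord of $f$ over $[x,x']$, and $\wedge$ for the coordinatewise minimum.

### 2.1 Allocative fairness

**Definition 2 (Equality of Impact).** For a known tolerance $G\ge0$, let
$$g(a)=\Big(\max_i h_i(a_i)-\min_i h_i(a_i)-G\Big)_+ .$$
An allocation $a\in\mathcal A$ is *fair* if $g(a)=0$.

For $K=2$ this is the original definition.

### 2.2 Optimization objective

Welfare is $u(a)=\sum_i r_i(a_i)$. An *optimal* allocation $a^\star$ maximizes $u$ over the fair set, which is compact and contains $0$. With $u^\star=u(a^\star)$, define
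$$R_{\rm fair}(T)=\sum_{t\le T}g(a^t),\qquad R_{\rm wel}(T)=\sum_{t\le T}\big(u^\star-u(a^t)\big)_+ .$$
Extra welfare earned in an unfair round does not offset losses in other rounds.

## 3 Characterizing optimal allocations

Contrary to a remark in Section 9 of Metevier et al., the fair set can be non-convex, even among allocations that spend the whole budget. Take $G=0.1$ and impacts $\min(x,0.2)$, $x$ and $\min(x,0.1)$. Then $(0.1,0,0.9)$ and $(0.3,0.1,0.6)$ are fair, but their midpoint has impacts $(0.2,0.05,0.1)$ and is unfair.

Their Theorem 2 does extend, as Appendix A shows.

**Lemma 1.** *Under Assumption 1, some optimal allocation has $\sum_i a_i=1$.*

Both of our algorithms allocate $1/K$ to every group in round 1. This reveals
$$H=\max_i h_i(1/K).$$
A *model* is a family $(\tilde r_i,\tilde h_i)_i$ of functions in $\mathcal M$ that agrees with all observations so far. Its welfare is denoted $\tilde u$. The true instance is always a model. Every allocation gives some group at most $1/K$, so in every model
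$$\min_i\tilde h_i(a_i)\le H\ \text{ for all }a\in\mathcal A,\qquad \max_i\tilde h_i(a_i)\le G+H\ \text{ for fair }a. \tag{1}$$

## 4 Strategies for deterministic settings

Proofs for this section are in Appendix B. Whenever $L_r$ or $L_h$ appears, it denotes a common Lipschitz constant of the rewards or of the impacts, respectively. The algorithms do not use these constants. Constants in $O(\cdot)$ are absolute from here on.

### 4.1 Properties of the marginal returns class

Metevier et al. bound an unknown concave function by its secants. We show that the errors of such bounds are summable, whatever the order of the queries.

Let $f\in\mathcal M$, and let $S_0$ be a finite set containing $0$ and a positive point. Let $S_t=S_{t-1}\cup\{x_t\}$, and let $f_t\in\mathcal M$ agree with $f$ on $S_{t-1}$. Define
$$E^+=\sum_t\big(f_t(x_t)-f(x_t)\big)_+,\qquad E^-(\epsilon)=\sum_{t:\ \epsilon\le x_t\le\max S_{t-1}}\big(f(x_t)-f_t(x_t)\big)_+ .$$

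**Lemma 2.**

*(a) If $f$ is $L$-Lipschitz and consecutive points of every $S_t$ differ by at most $D$, then $E^+\le15LD$ and $E^-(0)\le LD$.*

*(b) If every $S_t$ lies in $[0,1]$ and its consecutive positive points have ratio at most $R\ge1$, then $E^+\le10R^2f(1)$ and $E^-(\epsilon)\le f(1)/\epsilon$ for all $\epsilon>0$.*

### 4.2 Optimistic allocation

In round $t\ge2$, consider all pairs consisting of a model and an allocation $y$ that is fair in that model. The supremum of $\tilde u(y)$ is finite, because $\tilde r_i(1)\le Kr_i(1/K)$. An *optimistic pair* attains at least a fraction $1-2^{-t}$ of this supremum and has $\sum_i y_i=1$. One exists by Lemma 1. With $\lambda=\min_i\tilde h_i(y_i)$, it satisfies
$$\tilde u(y)\ge(1-2^{-t})u^\star,\qquad \lambda\le\tilde h_i(y_i)\le\lambda+G,\qquad 0\le\lambda\le H. \tag{2}$$

**Algorithm 1.** In each round $t\ge2$:

1. Choose an optimistic pair. Let $\ell_i$ be the smallest positive sample of group $i$.
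2. If $0<y_i<\ell_i/2$, *lift* group $i$ by setting $\hat y_i=\ell_i/2$. Otherwise set $\hat y_i=y_i$.
3. Play $\hat y/(1+\theta)$, where $\theta=\sum_i(\hat y_i-y_i)$.

Lifting slows the approach to zero, where slopes may be infinite.

### 4.3 Searching many groups at once

Plain optimism may test one group at a time. To obtain the right dependence on $K$, we use a parallel search.

Each group has a *ladder* $0=x_{i,-1}<x_{i,0}<x_{i,1}<\cdots$, where $x_{i,0}$ is already sampled and $x_{i,N}\ge1$. For $n\ge1$, *job* $(i,n)$ samples $x_{i,n}$ and has *size* $\min(x_{i,n},1)$. There are two variants.

- In an *impact search*, the job exists if $x_{i,n-1}<1$. Its priority is $-h_i(x_{i,n-1})$.
- In a *slope search*, the job exists if $x_{i,n-1}<1$ and $h_i(x_{i,n-1})\le G+H$. Its priority is $\sigma_{r_i}(x_{i,n-2},x_{i,n-1})$.

Order the jobs by decreasing priority, breaking ties lexicographically. Each group's jobs then appear in ladder order. The first unfinished job of a group is *available*, and the agent knows its existence and priority.

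The search has parameters $W>0$ and $\eta\in(0,1]$. Let $U$ be the shortest initial segment of the order with total size at least $W$, or all jobs if there is no such segment. In each round the search takes the first available job. It then scans the other available jobs in order, adding each one that keeps the round's total size at most $\eta$.

The search stops when $U$ is finished. This is observable: either no job is available, or the finished jobs preceding all available jobs have total size at least $W$. The output is the number $n_i$ of jobs of each group $i$ in $U$. By construction:

> (∗) If job $(i,n_i+1)$ exists, then $U$ has size at least $W$, and every job in $U$ has priority at least that of $(i,n_i+1)$.

**Lemma 3.** *The search takes at most $N+2(W+1)/\eta$ rounds and executes jobs of total size at most $\eta N+3(W+1)$.*

### 4.4 Algorithm

**Algorithm 2** has three phases and uses the parameters
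$$\Gamma=\max(1,\ln\ln K)^2,\quad \rho=\max\Big(2,\frac{\ln K}{\Gamma^3}\Big),\quad \delta=\frac{\sqrt{\ln K}}K,\quad J=\lceil\log_2K\rceil .$$

**Phase I: finding a good allocation.** Run a slope search with $W=2\rho\Gamma$, $\eta=1$ and the common ladder
$$x_0=1/K,\qquad x_n=\min(\rho x_{n-1},\,x_{n-1}+1/\rho).$$
Groups without a job receive nothing. Set $d_i=x_{n_i}$.

Next, for $\lceil\Gamma W\rceil$ rounds, choose a model and an $a\in\mathcal A$ with $a\le d$ that maximize $\tilde u(a)$ up to a factor $1-2^{-t}$, and play $a$. Fairness is ignored in this choice. Let $\bar a$ be the allocation of highest observed welfare in these rounds.

**Lemma 4.** *Phase I lasts at most $\log_\rho K+O(\rho\Gamma^2)$ rounds. All impacts in it are at most $G+2L_h/\rho$, and $u(\bar a)\ge u^\star-O(L_r/\Gamma)$.*

**Phase II: collecting certificates.** Let $w_i=\max(\bar a_i,1/K)$. Run an impact search and then a slope search, both with ladders $x_{i,n}=2^nw_i$ for $n\ge0$, and with $W=12$ and $\eta=1/J$. In a round whose jobs have total size $\theta$, a group without a job receives $(1-\theta)\bar a_i$.

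Let $b_i^0$ be the largest of $\delta$ and the two outputs $x_{i,n_i}$. Sample every group at $b_i^0$ and then at $b_i^0+\delta$, starting a new round whenever the next sample does not fit in the budget.

A sample $z$ of group $l$ is *$(s,\mu)$-certified* if $z=0$, or if $h_l(z)\le\mu$ and $\sigma_{r_l}(z,z')\ge s$ for some sample $z'>z$. In every model, all chords of $\tilde r_l$ within $[0,z]$ then have slope at least $s$.

**Lemma 5.** *Phase II has fairness regret $O(L_h\sqrt{\ln K})$ and welfare regret $O(L_r(\ln K/\Gamma+\sqrt{\ln K}))$. Moreover, $\sum_i b_i^0=O(\sqrt{\ln K})$, and the following hold afterwards.*

*(a) In every model, $\min_l\tilde h_l(a_l)\le h_i(b_i^0)$ for all $a\in\mathcal A$ and all $i$.*

*(b) Suppose $b_j^0\le b<1$ and $h_j(b)\le G+H$, and let $s=\sigma_{r_j}(b,b+\delta)$. Then there are $(s,G+H)$-certified points $v_l\le b_l^0$ with $\sum_l v_l\ge1$.*

**Phase III: capped optimism.** Each group has a *frontier* $b_l$, initially $b_l^0$, such that $b_l$ and $b_l+\delta$ are sampled. Put
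$$s_l=\sigma_{r_l}(b_l,b_l+\delta),\qquad c_l=b_l+2\delta,$$
and let $z_l(s,\mu)$ be the largest $(s,\mu)$-certified point in $[0,b_l]$. In each round:

1. Choose an optimistic pair. If $y\le c$, play $y$ and end the round.
2. Otherwise put $y'=y\wedge c$ and $m=1-\sum_l y_l'$. Let $j$ maximize $s_j$ among groups with $y_j>c_j$, and put $s=s_j$.
3. For $0\le k\le J$, let $\mu_k$ be the least element of $\{G+nH2^{-k}:1\le n\le2^k\}$ that is at least $G+\lambda$. Take the largest $k$ such that
$$\sum_l\big(z_l(s,\mu_k)-y_l'\big)_+\ge m. \tag{3}$$
4. If $k=J$, let $i=j$. Otherwise let $i$ maximize $s_i$ among groups with $h_i(b_i)\le\mu_{k+1}$.
5. Starting from $y'$, raise coordinate $i$ to $c_i$. Let $e=m-(c_i-y_i')$. If $e<0$, lower coordinate $j$ by $|e|$. If $e\ge0$, distribute $e$ over the coordinates $l\ne i$, adding at most $(z_l(s,\mu_k)-y_l')_+$ to each.
6. Play the result and increase $b_i$ by $\delta$. We call this round a *probe* of group $i$.

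A probe moves the budget cut off by the caps to places where it is known to be at least as productive. The cost is a relaxation of fairness by at most $H2^{-k}$, which is small because $H\le L_h/K$.

**Lemma 6.** *Every probe is well defined, has $s_i\ge s$ and $h_i(b_i)\le\mu_k$, and plays an allocation $a$ with $\sum_l a_l=1$ and $y\wedge b\le a\le c$.*

## 5 Regret analysis

The first theorem removes both the restriction to two groups and the smoothness assumption from Theorem 3 of Metevier et al. It also adds a welfare guarantee.

**Theorem 1.** *For every $K\ge2$, every $G\ge0$ and every instance satisfying Assumption 1, Algorithm 1 spends the whole budget in each round, and*
$$\sup_T\big(R_{\rm fair}(T)+R_{\rm wel}(T)\big)<\infty .$$

For bounds that are uniform over instances, we assume the following.

**Assumption 2.** The impacts are $L_h$-Lipschitz and the rewards are $L_r$-Lipschitz.

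**Theorem 2.** *There are an absolute constant $C$ and a function $B(K)=(1+o(1))\ln K/\ln\ln K$ such that, under Assumptions 1 and 2, Algorithm 2 satisfies*
$$R_{\rm fair}(T)\le C\,L_hq\sqrt{\ln K},\qquad R_{\rm wel}(T)\le L_rq\,B(K)$$
*for all $K\ge2$, $G\ge0$ and $T$. The fairness bound does not require Lipschitz rewards.*

**Theorem 3.** *For every $G\ge0$ and every algorithm, possibly randomized, some instance satisfying Assumptions 1 and 2 has*
$$\sup_T\mathbb E\,R_{\rm wel}(T)\ge(1-o(1))\,L_rq\,\frac{\ln K}{\ln\ln K}.$$

The $o(1)$ terms depend only on $K$ and vanish as $K\to\infty$. The proofs are in Appendix C. Together, Theorems 2 and 3 give the minimax rate.

**Corollary 1.** *Over instances with $L_r=L_h=L$,*
$$\inf_{\rm algorithms}\ \sup_{\rm instances}\ \sup_T\ \mathbb E\big[R_{\rm fair}(T)+R_{\rm wel}(T)\big]=(1+o(1))\,Lq\,\frac{\ln K}{\ln\ln K}.$$

## 6 Additional related work

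Bounds independent of the horizon are known in neighboring problems. Kandasamy et al. [2020] learn demands for max-min fairness from deterministic feedback, with efficiency loss linear in the number of users. Low-regret cutting-plane methods [Gollapudi et al., 2021] bound total suboptimality in convex optimization, and Cai et al. [2026] obtain a bound linear in the dimension. These methods need subgradient information and a convex feasible set, and our problem provides neither. Fontaine et al. [2020] treat concave resource allocation with noisy gradients and no fairness constraint.

Several of our tools have classical origins. Bounding the regret of optimism by a sum of prediction errors is standard [Russo and Van Roy, 2013]. Concavity matters in Lemma 2, since total absolute error is unbounded for the smooth classes of Kimber and Long [1995]. The ladder search builds on the link between resource allocation and selection in sorted columns [Frederickson and Johnson, 1982]. Lemma 3 is a list-scheduling argument in the manner of Graham [1969]. The dyadic levels of Phase III resemble hierarchical optimistic search [Bubeck et al., 2011].

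## 7 Limitations and future work

Our results concern regret under exact feedback. Choosing an optimistic pair is a non-convex problem, and we claim no polynomial running time. The constant in Theorem 1 depends on the instance. The constants in Theorem 2 are not optimized, and we do not improve the numerical factor 2 known for two groups. Algorithm 2 may leave budget unspent during its first $O(\ln K)$ rounds. Finally, the welfare bound and the total are asymptotically optimal, but we do not know whether the fairness bound can be lowered at the same time.

## 8 Conclusion

Under diminishing returns and exact feedback, an agent can learn to allocate among any number of groups at a finite total cost in both fairness and welfare. For Lipschitz instances this cost grows as $\ln K/\ln\ln K$. The lower bound holds when the fairness constraint is inactive, so equality of impact adds nothing to the leading term of the minimax regret.

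## A Proofs for Section 3

**Proof of Lemma 1.** By compactness, some optimal $a$ has the largest sum among optimal allocations. Suppose this sum is below 1. If some $h_i$ is constant on $[a_i,1]$, increase $a_i$ slightly. Otherwise, by concavity, every $h_i$ is strictly increasing just to the right of $a_i$. By continuity we can then raise all impacts by the same small amount within the budget. In both cases the impact differences are unchanged, welfare does not fall, and the sum grows. This is a contradiction. ∎

## B Proofs for Section 4

### Proof of Lemma 2

For $p>0$, let $z(p)$ be the smallest maximizer of $f(x)-px$. This is the length of the set $\{f'>p\}$, so $\int_0^\infty z(p)\,dp=f(1)$. In case (a), $z(p)=0$ for $p\ge L$.

For $x<x'<x''$, any $p$ strictly between $\sigma_f(x',x'')$ and $\sigma_f(x,x')$ has $x<z(p)<x''$. Hence
$$\sigma_f(x,x')-\sigma_f(x',x'')\le P(x,x''):=\big|\{p>0:x<z(p)<x''\}\big|. \tag{4}$$

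Repeated queries have no error. For a new query $x=x_t$, let $v^-<v<x<w<w^+$ be its nearest points in $S_{t-1}$, where they exist. Paired bounds below refer to cases (a) and (b), in that order.

**[H1] Overestimates near zero.** The first new query has overestimate at most $f(w)-f(x)$ if $w$ exists, and at most $(x-v)f(v)/v$ otherwise. This is at most $LD$, or $Rf(1)$. Afterwards there are at least two positive samples.

Suppose a later query has at most one positive sample below it. Its overestimate is at most $f(w)-f(x)$, and it replaces $w$ as the smallest or second smallest positive sample. Both of these order statistics are non-increasing in time. These overestimates therefore telescope to at most $3LD$, or $2f(1)$.

**[H2] Other overestimates.** Now $v^->0$. Extending the neighboring chords and using (4) gives
$$f_t(x)-f(x)\le(x-v)P(v^-,x),\qquad f_t(x)-f(x)\le(w-x)P(x,w^+).$$
We read the first bound as a charge of $x-v$ to every $p$ with $z(p)\in(v^-,x)$. We read the second as a charge of $w-x$ to every $p$ with $z(p)\in(x,w^+)$. Fix $p$, write $z=z(p)$, and split the queries into three kinds.

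- *If $w^+$ does not exist, use the first bound.* When $p$ is charged, at most two old samples exceed $z$, and another is added. This happens at most three times. Each charge is at most $D$, or $R^2z$.
- *If $w^+$ exists and $x-v\le w-x$, use the first bound.* When $p$ is charged, $x$ replaces $w$ as the first or second sample above $z$. For each of these two ranks, the intervals $(x,w)$ are disjoint and lie in $[z,z+2D]$, or $[z,R^2z]$. The charges total at most $4D$, or $2R^2z$.
- *Otherwise use the second bound.* When $p$ is charged, $x$ replaces $v$ as the first or second sample below $z$. For each rank, the intervals $(v,x)$ are disjoint and lie in $[z-2D,z]$, or $[0,z]$. Since $w-x<x-v$, the charges total at most $4D$, or $2z$.

So $p$ is charged at most $11D$, or $7R^2z(p)$, and it is never charged if $z(p)=0$. Integrating over $p$ and adding [H1] proves both bounds on $E^+$.

**[H3] Underestimates.** If $w$ exists, $f_t$ lies above the chord of $f$ on $[v,w]$. So $f(x)-f_t(x)$ is at most the height of $f$ above that chord, which is
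$$\Delta_t(f)=\frac{(x-v)(w-x)}{w-v}\big(\sigma_f(v,x)-\sigma_f(x,w)\big)\le\min(x-v,w-x)\,P(v,w).$$
Whenever this bound charges $p$, the gap containing $z(p)$ shrinks by at least the charge. (If $z(p)$ becomes a sample, regard the gap as having length zero.) In case (a) this gives $\sum_t\Delta_t(f)\le LD$.

In case (b), let $f^\epsilon(x)=\min(f(x),xf(\epsilon)/\epsilon)$. This function lies in $\mathcal M$, is $(f(1)/\epsilon)$-Lipschitz, is at most $f$, and equals $f$ on $[\epsilon,\infty)$. Thus $\Delta_t(f)\le\Delta_t(f^\epsilon)$ whenever $x_t\ge\epsilon$. Apply the preceding bound to $f^\epsilon$ with $D=1$. ∎

### Proof of Lemma 3

The size of $U$ is at most $W+1$, and the first job of each round lies in $U$. At most $2(W+1)/\eta$ rounds execute jobs of $U$ with total size above $\eta/2$.

Call a job *small* if its size is at most $\eta/2$. In any other round, the first job is small. Every available small job of $U$ is also executed, because $U$ is scanned first. Small jobs form a prefix of each ladder. Hence the maximum, over groups, of the number of unfinished small jobs of $U$ falls by one. There are at most $N$ such rounds.

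Finally, the size of a round is at most $\eta$ plus the size of its first job. Summing over rounds gives the second claim. ∎

### Proof of Lemma 4

**[H1] Length and impacts.** The ladder reaches 1 within $\lceil\log_\rho K\rceil$ multiplicative steps and $\lceil\rho\rceil$ additive steps. Lemma 3 then gives the length. No group receives more than $1/\rho$ beyond a point with impact at most $G+H$. Since $H\le L_h/K\le L_h/\rho$, the impact bound follows.

**[H2] Some $a'\in\mathcal A$ with $a'\le d$ has $u(a')\ge u^\star-L_r/\Gamma$.** We may assume $a^\star\not\le d$. By (1), job $(i,n_i+1)$ exists whenever $a_i^\star>d_i$. Let $p$ be the largest priority of these jobs. Put $a=a^\star\wedge d$ and $m=\sum_i(a_i^\star-a_i)$. Concavity gives $u(a)\ge u^\star-pm$.

Let $v_i=x_{n_i-1}$. By (∗) and concavity, $r_i(v_i)\ge pv_i$ for all $i$. Job $(i,n)$ has size at most $\rho(x_n-x_{n-1})$, and also at most $\rho x_{n-1}$. Use the second bound for a group's last job in $U$ and the first bound for its others. The jobs of group $i$ in $U$ then have total size at most $2\rho v_i$. By (∗), $V=\sum_i v_i\ge\Gamma$.

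Set $\tau=m/V\le1/\Gamma$ and $a'=(1-\tau)a+\tau v$. Then $a'\le d$ and $\sum_i a_i'\le\sum_i a_i+m\le1$. Since $u(a)\le L_r$,
$$u(a')\ge(1-\tau)u(a)+pm\ge u^\star-L_r/\Gamma .$$

**[H3] Optimism finds a comparable allocation.** We have $\sum_i d_i\le1+2(W+1)$. Apply Lemma 2(a) to each $r_i$ with $S_0=\{0,d_i\}$ and $D=d_i$. Over the $\lceil\Gamma W\rceil$ optimistic rounds,
$$\sum_t\big(u(a')-u(a^t)\big)\le L_r+15L_r\sum_i d_i=O(L_rW).$$
The best of these rounds therefore has welfare at least $u(a')-O(L_r/\Gamma)$. ∎

### Proof of Lemma 5

**[H1] Regret.** By Lemma 3 with $N=J$, the two searches take $O(\ln K)$ rounds and have total size $O(1)$. A round of size $\theta\le1$ is feasible and plays $a\ge(1-\theta)\bar a$. By concavity and Lemma 4, its welfare regret is at most $\theta L_r+O(L_r/\Gamma)$. Its fairness regret is at most $\theta L_h+2L_h/\rho$, and $\ln K/\rho\le\Gamma^3=O(\sqrt{\ln K})$.

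Since $\sum_i w_i\le2$, each search has $\sum_i x_{i,n_i}\le2+2\cdot13$. Hence $\sum_i b_i^0=O(1+K\delta)=O(\sqrt{\ln K})$. In each of the two final sampling passes, any two consecutive rounds together use more than one unit of budget. These passes thus take $O(\sqrt{\ln K})$ rounds, each costing at most $L_r$ in welfare and $L_h$ in fairness. Summing gives the regret bounds.

**[H2] Part (a).** Consider the impact search. If $x_{i,n_i}\ge1$, then $\tilde h_i(a_i)\le h_i(b_i^0)$ and we are done. Otherwise (∗) applies. For groups with $n_l\ge1$, put $v_l=x_{l,n_l-1}$. The jobs of such a group in $U$ have total size at most $4v_l$, so $\sum v_l\ge3$. Some such group therefore has $a_l\le v_l$, and
$$\tilde h_l(a_l)\le h_l(v_l)\le h_i(x_{i,n_i})\le h_i(b_i^0).$$

**[H3] Part (b).** In the slope search, job $(j,n_j+1)$ exists and has priority at least $s$. Put $v_l=x_{l,n_l-2}$ if $n_l\ge2$, and $v_l=0$ otherwise. By (∗), each $v_l$ is $(s,G+H)$-certified. The jobs of group $l$ in $U$ have total size at most $8v_l+2w_l$. Hence $12\le8\sum_l v_l+4$. ∎

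### Proof of Lemma 6

We have $b_j<y_j\le1$ and $h_j(b_j)\le\tilde h_j(y_j)\le G+\lambda\le G+H$. Lemma 5(b) gives $\sum_l z_l(s,\mu_0)\ge1$, so (3) holds for $k=0$. Group $j$ is eligible in step 4, and $\mu_k$ is non-increasing in $k$. Hence $s_i\ge s$ and $h_i(b_i)\le\mu_k$.

Suppose $e\ge0$. Group $i$ contributes at most $c_i-y_i'$ to (3), so the other groups can absorb $e$.

Suppose $e<0$. Then $i\ne j$, so $k<J$ and $z_i(s,\mu_{k+1})=b_i$. Since (3) fails at $k+1$, we have $b_i-y_i'<m$. Thus $|e|<2\delta$, and coordinate $j$ stays above $b_j$.

In both cases $y\wedge b\le a\le c$ and $\sum_l a_l=1$. ∎

## C Proofs for Section 5

For any $\lambda$ and any $\mu\ge G+\lambda$, we will use the decomposition
$$g(a)\le(\mu-G-\lambda)+\sum_l\big(\lambda-h_l(a_l)\big)_++\sum_l\big(h_l(a_l)-\mu\big)_+ . \tag{5}$$

### C.1 Proof of Theorem 1

**[H1] Effect of lifting.** The played allocation sums to 1. Since $\ell_i\le1/K$, we have $\theta\le1/2$. A lift of group $i$ adds at most $\ell_i/2$ to $\theta$ and at least halves $\ell_i$, so $\sum_t\theta_t\le1$.

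Every new positive sample is at least $\ell_i/3$. Lemma 2(b) therefore applies to every $r_i$ and $h_i$, with $S_0=\{0,1/K\}$ and $R=\max(3,K)$. Also $a\ge(1-\theta)y$, so $f(a_i)\ge(1-\theta)f(y_i)$ for every $f\in\mathcal M$.

**[H2] Welfare and low impacts.** By (2),
$$u^\star-u(a)\le(\theta+2^{-t})u^\star+\tilde u(a)-u(a),\qquad \lambda-h_i(a_i)\le\theta H+\tilde h_i(a_i)-h_i(a_i).$$
By [H1] and the bound on $E^+$, the positive parts of both left sides are summable. By (5) with $\mu=G+\lambda$, it remains to sum the excesses $(h_i(a_i)-G-\lambda)_+$.

**[H3] High impacts.** Let $\gamma=\max(G,\min_i h_i(1/K))$.

If $\gamma=0$, then $G=0$ and some impact vanishes identically in every model. So $\tilde h_i(y_i)=0$ for all $i$. A function in $\mathcal M$ that vanishes at a positive point is identically zero. Each group thus has $y_i=0$ or $h_i\equiv0$, and every round after the first is fair.

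Suppose $\gamma>0$. Some $y_i$ is at least $1/K$, so $G+\lambda\ge\gamma$. Choose $\epsilon\in(0,1)$ with $h_i(\epsilon)\le\gamma$ for all $i$. A positive excess requires $a_i>\epsilon$. There are three cases.

- Group $i$ is lifted. Then $\ell_i>2\epsilon$, which occurs in at most $\log_2(1/\epsilon)$ of its lifts. Each costs at most $h_i(1)$.
- It is not lifted, and $a_i$ is at most its largest earlier sample $x$. Then $\tilde h_i(a_i)\le G+\lambda$, so these excesses total at most $E^-(\epsilon)\le h_i(1)/\epsilon$.
- It is not lifted, and $a_i>x$. Then $h_i(x)\le\tilde h_i(a_i)\le G+\lambda$. The excess is at most $h_i(a_i)-h_i(x)$, and these terms telescope to at most $h_i(1)$.

All these sums are finite. ∎

### C.2 Proof of Theorem 2

Steps [H1] to [H4] concern Phase III. For group $l$, let $S_0=\{0,b_l^0,b_l^0+\delta\}$ and add its Phase III samples in order. This set contains $b_l^0,b_l^0+\delta,\dots,b_l+\delta$, and the next sample is at most $b_l+2\delta$. So Lemma 2(a) applies with $D=b_l^0\ge\delta$. By Lemma 5, summing over groups gives
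$$\sum_l E^+_{r_l}=O(L_r\sqrt{\ln K}),\qquad \sum_l\big(E^+_{h_l}+E^-_{h_l}(0)\big)=O(L_h\sqrt{\ln K}). \tag{6}$$

**[H1] Welfare.** Consider a probe of group $i$. For $l\ne i$ we claim
$$\tilde r_l(a_l)-\tilde r_l(y_l)\ge s(a_l-y_l). \tag{7}$$
If $a_l<y_l$, then $a_l\ge b_l$ and $y_l>c_l$, so the chord over $[a_l,y_l]$ has slope at most $s_l\le s$. If $a_l>y_l$, then $a_l\le z_l(s,\mu_k)$, so the chord over $[y_l,a_l]$ has slope at least $s$. This proves (7). The same argument proves it for $l=i$ with $y_i'$ in place of $a_i$.

Let $s_i^+$ be the value of $s_i$ after this probe. Let $s_i^-$ be its value at the previous probe of $i$, or $r_i(b_i)/b_i$ at the first probe. By concavity, $\tilde r_i(x)\le r_i(b_i)+s_i(x-b_i)$ outside $(b_i,b_i+\delta)$. Inside that interval, the same holds with $s_i^-$ in place of $s_i$. Hence
$$\tilde r_i(y_i')\le r_i(b_i)+s_i(y_i'-b_i)+\delta(s_i^--s_i).$$
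Since $r_i(c_i)=r_i(b_i)+\delta s_i+\delta s_i^+$ and $s_i\ge s$, it follows that
$$r_i(c_i)-\tilde r_i(y_i')\ge s(c_i-y_i')-\delta(s_i^--s_i^+).$$
Add this to the inequalities (7). The terms in $s$ cancel because $\sum_l a_l=\sum_l y_l$, leaving
$$r_i(a_i)+\sum_{l\ne i}\tilde r_l(a_l)\ge\tilde u(y)-\delta(s_i^--s_i^+).$$
Over all probes of group $i$, the terms $\delta(s_i^--s_i^+)$ telescope to at most $2\delta L_r$. Rounds that are not probes play $y$ itself. By (2) and (6), the welfare regret of Phase III is at most
$$L_r+2K\delta L_r+\sum_l E^+_{r_l}=O(L_r\sqrt{\ln K}).$$

For fairness, apply (5) with $\mu=\mu_k$ in probes and $\mu=G+\lambda$ in other rounds. In both cases $G\le\mu\le G+H$.

**[H2] Low impacts.** We always have $a\ge y\wedge b$. By (2) and Lemma 5(a), $\tilde h_l(a_l)\ge\lambda$. So the terms $(\lambda-h_l(a_l))_+$ total at most $\sum_l E^+_{h_l}$.

**[H3] High impacts.** A group $l$ that is not being probed receives at most $y_l$ or at most $z_l(s,\mu)$. Hence $\tilde h_l(a_l)\le\mu$. Let $x$ be the largest point of its set $S_{t-1}$. Rounds with $a_l\le x$ contribute at most $E^-_{h_l}(0)$.

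If $a_l>x$, then $h_l(x)\le\mu$ and $a_l\le x+\delta$. The interval $(\mu,h_l(a_l)]$ then lies in both $(h_l(x),h_l(a_l)]$ and $[G,G+H+L_h\delta]$. These intervals are disjoint across rounds, so they contribute at most $H+L_h\delta$.

In a probe of $i$, Lemma 6 places $(\mu,h_i(c_i)]$ in both $(h_i(b_i),h_i(b_i+2\delta)]$ and $[G,G+H+2L_h\delta]$. Each probe advances $b_i$ by $\delta$, so no point is covered more than twice. These rounds contribute at most $2H+4L_h\delta$.

Since $KH\le L_h$ and $K\delta=\sqrt{\ln K}$, the total over all groups is $O(L_h\sqrt{\ln K})$ by (6).

**[H4] Cost of relaxing fairness.** A probe with index $k$ has $\mu-G-\lambda\le H2^{-k}$.

Fix $k<J$ and a value $\nu$, and consider the probes with index $k$ and $\mu_{k+1}=\nu$. Each selects a group attaining
$$\max\{s_l:h_l(b_l)\le\nu\}.$$
This maximum is non-increasing in time, because frontiers only advance.

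Take one such probe, and suppose $n$ others precede it. Its value of $s$ is at most the current maximum. So the frontier at which each of the $n$ earlier probes was made is $(s,\nu)$-certified. A group selected in $n'\ge1$ of them has
$$z_l(s,\nu)\ge b_l^0+(n'-1)\delta\ge n'\delta .$$
Therefore $\sum_l z_l(s,\nu)\ge n\delta$. If $n\delta\ge1$, then (3) would hold at $k+1$, contradicting the choice of $k$. There are thus at most $\lceil1/\delta\rceil\le2/\delta$ such probes.

There are at most $2^{k+1}$ values of $\nu$, so each index $k<J$ costs at most $4H/\delta$. Every probe has $c_i\le1$, so there are at most $K/\delta$ probes in all. Index $J$ therefore costs at most $H/\delta$. The total is at most
$$(4J+1)H/\delta\le(4J+1)L_h/\sqrt{\ln K}=O(L_h\sqrt{\ln K}).$$

**[H5] Adding the phases.** Round 1 and each round of Phase I cost at most $L_r$ in welfare and $2L_h/\rho$ in fairness. By Lemma 4, their fairness regret is $O(L_h\Gamma^3)=O(L_h\sqrt{\ln K})$. With Lemma 5 and [H2] to [H4], this proves the fairness bound. None of these fairness estimates used $L_r$.

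For welfare, Lemmas 4 and 5 and [H1] give
$$\frac{R_{\rm wel}(T)}{L_r}\le\frac{\ln K}{\ln\rho}+O\Big(\rho\Gamma^2+\frac{\ln K}{\Gamma}+\sqrt{\ln K}\Big).$$
For large $K$ we have $\ln\rho=(1-o(1))\ln\ln K$ and $\rho\Gamma^2=\ln K/\Gamma=\ln K/(\ln\ln K)^2$. The right side is therefore $(1+o(1))\ln K/\ln\ln K$. Restoring the budget multiplies both Lipschitz constants by $q$. ∎

### C.3 Proof of Theorem 3

Rescale so that $L_r=q=1$, and let $K$ be large. Take $h_i\equiv0$, so that every allocation is fair. We give a distribution over instances. By averaging, it suffices to consider deterministic algorithms. Set
$$\epsilon=\frac1{\ln K\,\ln\ln K},\quad A=1+\frac1\epsilon,\quad M=\sqrt{\ln\ln K},\quad T=\Big\lfloor\frac{\ln K}{\ln A+M}\Big\rfloor,$$
and let $\Lambda(x)=\max(1,Kx/\epsilon)$. Note that $T=(1-o(1))\ln K/\ln\ln K$.

Let $r_i(x)=\min(x,\zeta_i)$. Under the law $\mathbb P_0$, the $\zeta_i$ are independent with $\mathbb P_0(\zeta_i\ge x)=1/\Lambda(x)$. The law $\mathbb P_i$ is the same except that $\zeta_i=\infty$. Draw $I$ uniformly from the groups, and draw the instance from $\mathbb P_I$. Then $u^\star=1$.

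**[H1] The allocation to group $I$ grows slowly.** Let $\beta_i^t=\max_{s\le t}a_i^s$, with $\beta_i^0=0$. Fix $\zeta_l$ for $l\ne i$, and run the algorithm with $\zeta_i=\infty$. Any value $\zeta_i\ge\beta_i^{t-1}$ gives the same observations before round $t$, and hence the same $a^t$. Under $\mathbb P_0$, such values have probability $1/\Lambda(\beta_i^{t-1})$. Therefore
$$\mathbb E_i\big[a_i^t/\Lambda(\beta_i^{t-1})\big]\le\mathbb E_0[a_i^t].$$
The ratio $X_t=\Lambda(\beta_I^t)/\Lambda(\beta_I^{t-1})$ is at most $1+(K/\epsilon)\,a_I^t/\Lambda(\beta_I^{t-1})$. Averaging over $I$ and using the budget constraint gives
$$\mathbb E X_t\le1+\frac1\epsilon\sum_i\mathbb E_0[a_i^t]\le A .$$

**[H2] Group $I$ receives little for $T$ rounds.** Since $\ln X_t\le\ln A+X_t/A$,
$$\ln\Lambda(\beta_I^T)\le T\ln A+Y,\qquad Y=\sum_{t\le T}X_t/A,\qquad \mathbb EY\le T.$$
By Markov's inequality, $Y\le MT$ with probability at least $1-1/M$. On this event $\Lambda(\beta_I^T)\le K$, so $\beta_I^T\le\epsilon$.

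**[H3] The other groups yield little.** Whatever is allocated, their expected total reward in a round is at most
$$K\,\mathbb E_0\min(1,\zeta_1)=\epsilon\big(1+\ln(K/\epsilon)\big)=o(1).$$

Thus $\mathbb E\,u(a^t)\le\epsilon+1/M+o(1)=o(1)$, uniformly for $t\le T$. Hence $\mathbb E R_{\rm wel}(T)\ge(1-o(1))T$, and some instance has expected regret at least this large. ∎
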